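# On Scattering Data into Linearly Separable Subpopulations

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden subpopulations are often sought as parts of the data on which prediction becomes easy. The SHE objective of Hong et al. (2024) rewards partitions whose $K$ cells are class-balanced and well predicted by their own linear softmax heads, and its theory guarantees that the best partition does no harm. We determine how good that partition must be. We study the population objective, without its diversity term or a bound on the weights, for $C$ equally likely classes with fixed atomless features of finite mean. For $K\ge 2C$, it always comes within $e^{2-K/C}$ of its universal floor, and this exponent has the right order for $3C\le K\le C^2/288$. Closing the gap takes $(1/2+o(1))C^2$ heads in the worst case, although $C$ unrestricted predictors would suffice. The lower bound already holds for univariate Gaussians. When the classes have densities on $\mathbb R^d$ with $d\ge2$, we construct examples that need $\Omega_d(C^{3/2})$ heads, and others that need $\Omega(C^{5/4}/d^3)$, while $O(C^2/d+C\log C)$ always suffice.

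## 1 Introduction

A dataset with balanced classes may still contain rare subpopulations on which a classifier fails. Without annotations, these must be discovered before they can be rebalanced. Hong et al. (2024) define an *optimal data partition* as one that maximizes the gain $I(X;Y\mid S)-I(X;Y)$, where $S$ is the cell of $(X,Y)$. Their method, SHE, pursues this gain with one linear softmax head per cell. Their Proposition 3.2 shows that the optimal gain is nonnegative, and their Theorem 3.3 concerns its estimation for a fixed partition.

These results leave open how much gain the heads can certify. The gain never exceeds $H(Y\mid X)$. To reach that ceiling, every cell must contain all classes in equal proportion and be linearly separable. Since a partition may read the label, such cells can exist even when the data has no hidden structure. Counting the cells required therefore shows both how far the guarantee can be improved and when the objective stops distinguishing between distributions.

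Two difficulties arise. First, balance couples the classes: a head that collects a small tail of one class must collect equally little of every other class, or else hide that tail inside a larger piece. Second, in two or more dimensions a convex decision region can pass between obstacles, so it can join a remote tail to the bulk of its class.

We use widely separated masses to turn the first difficulty into lower bounds. We overcome the second with narrow passages that only a few decision regions of one head can cross. Our contributions, for class-balanced data with atomless features of finite mean, are as follows.

- We show that the worst-case gap to the floor of the objective is $\log(C/K)+O(1)$ for $K\le C$, and $\exp(-\Theta(K/C))$ for $3C\le K\le C^2/288$ (Thm. 3.2).
- We determine the worst-case number of heads that closes the gap, including its leading constant: it is $(1/2+o(1))C^2$ (Thm. 3.3).
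- For classes with densities, we prove that polynomially more than $C$ heads remain necessary whenever $d=C^{o(1)}$, and that $O(C\log C)$ suffice for $d\ge C/\log C$ (Thms. 3.3 and 3.4). For fixed $d\ge2$, we place the exponent of $C$ between $3/2$ and $2$ but do not determine it.

## 2 Related Work

Tab. 1 compares our bounds with those obtained directly from classical tools.

**Table 1:** Worst-case number of heads needed to close the gap.

| Heads | Features | Classical tools | This paper |
|---|---|---|---|
| Unrestricted | Atomless | Exactly $C$ | – |
| Linear | Atomless, any $d$ | Between $C$ and $(C-1)^2+1$ | $(1/2+o(1))C^2$ |
| Linear | Densities, $d\ge 2$ | At least $C$; below $2C$ if $d\ge C$ | $\Omega_d(C^{3/2})$, $\Omega(C^{5/4}/d^3)$, $O(C^2/d+C\log C)$ |

**Information-Based Partitions.** Li & El Gamal (2018) study maximal interaction information with unrestricted auxiliary variables. Building on the usable information of Xu et al. (2020), Liu et al. (2023) define a model-dependent version, called predictive heterogeneity. They bound it by a conditional entropy and analyze linear regression examples. Ver Steeg et al. (2014) show that clustering by mutual information favors arbitrary equal-mass splits. Our upper bounds exhibit a related effect in supervised partitions, and our lower bounds determine its limits.

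**Mass Partitions and Matrix Decompositions.** By Lyapunov's theorem, $C$ atomless probability measures admit a common partition into $C$ sets of mass $1/C$ (Dubins & Spanier, 1961). Assigning classes to these sets cyclically gives the first row of Tab. 1. For densities and $d\ge C$, repeated ham-sandwich cuts give such a partition into $2^{\lceil\log_2C\rceil}$ convex sets; see Soberón (2012) for general convex equipartitions.

In any dimension, one can instead cut space into $C$ slabs of equal probability. The class-by-slab matrix is doubly stochastic, so it is a mixture of $(C-1)^2+1$ permutations (Marcus & Ree, 1959), each of which supplies a head. Valls et al. (2021) study approximate decompositions of such matrices. Lower bounds for a fixed matrix do not settle our problem, because each head chooses its own boundaries. We borrow an edge-coloring argument from switch scheduling (Towles & Dally, 2003), and the idea of reserving an absorbing structure from Rödl et al. (2006).

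**Point Sets without Large Holes.** Horton (1983) and Bukh et al. (2022) construct large point sets without large empty convex polytopes. Dumitrescu et al. (2014) use sets of this kind to bound the size of convex partitions from below, an idea that enters Thm. 3.4. The bounds of Bukh et al. are exponential in $d$, so we also give a construction with polynomial dependence on $d$. It uses the sector description of tropical convex hulls (Develin & Sturmfels, 2004).

## 3 Method

### 3.1 Problem Formulation

Let $Y$ be uniform on $[C]$, with $C\ge2$, and let $X\in\mathbb R^d$ be a fixed feature vector with $\mathbb E\|X\|<\infty$. Write $\mu_y$ for the law of $X$ given $Y=y$. Let $\mathcal P_d$ be the set of such joint distributions in which every $\mu_y$ is atomless. All logarithms are natural unless marked.

A *linear head* is a map $f_s=\operatorname{softmax}(z_s)$ whose logits $z_s^1,\dots,z_s^C$ are affine in $x$. A *partition* is a measurable map $\nu:\mathbb R^d\times[C]\to[K]$, with empty cells allowed. Put $S=\nu(X,Y)$. The population form of Eq. (1) of Hong et al. is
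$$\mathcal R(f,\nu)=\mathrm{CE}-H(Y\mid S),\qquad \mathrm{CE}=\mathbb E[-\log f_S^Y(X)].$$
It is never below $-\log C$, which we call the floor.

**Definition 3.1 (Gap and threshold).** For a distribution $p$, let
$$\Delta_K(p)=\log C+\inf_{f,\nu}\mathcal R(f,\nu)=\inf_{f,\nu}\{\mathrm{CE}+I(Y;S)\},$$
where the infimum is over $K$ linear heads and all partitions. Let $K^*(p)$ be the least $K$ with $\Delta_K(p)=0$.

Since $\mathrm{CE}\ge H(Y\mid X,S)$, we have
$$H(Y\mid X)-\Delta_K(p)\ \le\ \sup_\nu\{I(X;Y\mid S)-I(X;Y)\}\ \le\ H(Y\mid X).\tag{1}$$
Thus $\Delta_K$ is the part of the largest conceivable gain that linear heads fail to certify. All our lower bounds also hold for randomized partitions, such as those described by the soft assignments in SHE.

### 3.2 Motivation

Suppose $C=2$. Choose an affine $\ell$ that is positive and negative with probability $1/2$ each. Put $(x,y)$ in cell 1 if $y=1$ and $\ell(x)>0$, or if $y=2$ and $\ell(x)<0$. Put everything else in cell 2. Since $\mu_1(\ell>0)=\mu_2(\ell<0)$, the cell is independent of the class. The heads with logits $(t\ell,-t\ell)$ and $(-t\ell,t\ell)$ have $\mathrm{CE}\to0$ as $t\to\infty$. Hence $\Delta_2=0$.

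This works in almost every direction, including in the toy example of Hong et al. Moreover, the LogSumExp combination of these two heads assigns probability $1/2$ to each class everywhere. For two classes, reaching the floor therefore requires neither hidden structure nor a useful final classifier. We now ask how this phenomenon scales with $C$.

### 3.3 Scattering with Linear Heads

**Approaching the floor.** We first quantify the benefit of additional heads.

**Theorem 3.2.** *Let $d\ge1$.*

*(a) Every $p\in\mathcal P_d$ satisfies $\Delta_K(p)\le\log(12C/K)$ for $K\le2C$, and $\Delta_K(p)\le e^{2-K/C}$ for $K\ge2C$.*

*(b) If all $\mu_y$ coincide, then $\Delta_K(p)\ge\log(C/K)$. For every $K\le C^2/288$, some $p\in\mathcal P_d$ supported on a line satisfies*
$$\Delta_K(p)\ge \tfrac1{384}\,2^{-96K/C}.$$

By Eq. (1), part (a) raises the guaranteed gain from zero to $H(Y\mid X)-e^{2-K/C}$ when $K\ge 2C$. Part (b) shows that, in the stated range, linear heads cannot guarantee a faster order of decay. The proof is in Appx. B.1.

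**Reaching the floor.** The exponential decay ends at a finite threshold.

**Theorem 3.3.** *For every $d\ge1$,*
$$\binom C2+1\ \le\ \sup_{p\in\mathcal P_d}K^*(p)\ \le\ \frac{C^2}{2}+O\big(C^{3/2}\sqrt{\log C}\big),$$
*with an absolute implied constant. The lower bound holds for a distribution whose classes are Gaussians on a line.*

Linearity thus raises the threshold from $C$ to about $C^2/2$. The upper bound asymptotically halves the one obtained from doubly stochastic matrices. The proof is in Appx. B.2.

**Full-dimensional features.** Data on a line is degenerate when $d\ge2$. The next theorem shows that excluding such data does not restore a linear threshold.

**Theorem 3.4.** *Let $d\ge2$, and let $K^*_{\rm ac}(C,d)$ be the supremum of $K^*(p)$ over those $p\in\mathcal P_d$ whose classes have densities. Then*
$$\max\left\{\frac{C^{3/2}}{12\,d\,2^{7d}},\ \frac{C^{5/4}}{5(d+1)^3}\right\}\ \le\ K^*_{\rm ac}(C,d)\ \le\ 2C\left\lceil\frac Cd\right\rceil+O(C\log C),$$
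*with an absolute implied constant.*

In particular, a guarantee of $C^{1+o(1)}$ heads requires $d\ge C^{1/12-o(1)}$, and it holds once $d\ge C^{1-o(1)}$. The proof is in Appx. B.3.

**Discussion.** The upper bounds in Thms. 3.2 and 3.3 use only one projection of $X$, and almost every projection works. A small objective value is therefore not evidence of subpopulations when $K/C$ is large. Indeed, suppose that the true subpopulation label $S^\circ$ leaves uncertainty $h=H(Y\mid X,S^\circ)>0$. Its objective value is at least $h$ above the floor. Once $K\ge2C$ and $e^{2-K/C}<h$, a partition built from a single projection does strictly better.

### 3.4 Realization

**Reservoirs.** For the exact upper bounds, we reserve a separable portion of each class and make everything else very small. We then remove the small remainders one piece at a time, borrowing from the reservoirs to keep each cell balanced.

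**Blockers.** For the lower bounds, concentrated classes act as obstacles. Balance forces every head of sufficient weight to leave them room. Other classes place tiny masses among these obstacles, on scales so different that they require different heads.

**Narrow passages.** In higher dimensions, a head can collect a tiny mass together with the bulk of its class. We put a cluster of blockers between the two. Along generic directions, at most $d-1$ regions of a linear head can pass through one cluster. Taking about $\sqrt C$ clusters of about $\sqrt C$ blockers each gives the exponent $3/2$.

## 4 Conclusion

For class-balanced atomless data, we determined the order of the worst-case decay of the SHE objective and the asymptotic number of linear heads at which it reaches its floor. We also showed that superlinearly many heads remain necessary for classes with densities, unless the dimension grows polynomially with the number of classes. These bounds delimit both the gain that the objective can guarantee and the range in which its optimal value depends on the data.

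## Appendix

## A Supplementary Lemmas

### A.1 Separable Layers

A family of finite measures $(\lambda_y)_{y\in\Lambda}$ with finite first moments is *separable* if linear heads on the label set $\Lambda$ can make $\sum_y\int-\log f^y\,d\lambda_y$ arbitrarily small. A family with one member is separable.

**Lemma A.1.** *Suppose that two families are separable, and that an affine function $\ell$ is almost everywhere positive for the first and almost everywhere negative for the second. Then their union is separable.*

*Proof.* Choose logits for each family and add $t\ell$ to those of the first. As $t\to\infty$, each class's loss decreases pointwise to its loss within its own family. The loss at $t=0$ is integrable, so dominated convergence applies. ∎

In particular, atomless measures on disjoint intervals are separable.

A *layer of weight $w$* consists of sets $A_1,\dots,A_C$ such that $\mu_y(A_y)=w$ for all $y$ and the restrictions $\mu_y|_{A_y}$ are separable. If $K$ layers partition every class up to null sets, then $\Delta_K=0$. We freely use the fact that an atomless measure has subsets of every intermediate mass.

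**Lemma A.2 (Moving knife; Dubins & Spanier, 1961).** *If atomless finite measures $\lambda_1,\dots,\lambda_r$ on $\mathbb R$ each have mass at least $rw$, there are disjoint intervals $J_i$ with $\lambda_i(J_i)=w$.*

*Proof.* Sweep from the left until some measure accumulates mass $w$, and give it that interval. Each other measure loses at most $w$. Continue by induction. ∎

Given mass $w$ from every class on $\mathbb R$, we can therefore remove a layer of weight $w/C$. Repeating this $k$ times leaves equal masses of at most $we^{-k/C}$. We call this operation *peeling*.

For $p\in\mathcal P_d$ and an independent copy $X'$ of $X$, we have $X\ne X'$ almost surely. By Fubini's theorem, $\mathbb P(\langle u,X-X'\rangle=0)=0$ for almost every unit vector $u$. Such a projection is atomless, so it suffices to prove the upper bounds of Thms. 3.2 and 3.3 on $\mathbb R$. Conversely, lower bounds on $\mathbb R$ transfer to any line in $\mathbb R^d$.

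### A.2 Consequences of Balance

Fix heads and a possibly randomized partition, and write $\Delta=\mathrm{CE}+I(Y;S)$. Let $U_{ys}$ be the set where $z_s^y$ is the unique largest logit of head $s$. For each $s$, these *regions* are convex and pairwise disjoint. Define
$$\pi_s=\mathbb P(S=s),\qquad \lambda_{ys}(A)=\mathbb P(X\in A\cap U_{ys},\,S=s\mid Y=y),\qquad b_{ys}=\lambda_{ys}(\mathbb R^d),$$
$$h_{ys}=(\sqrt{b_{ys}}-\sqrt{\pi_s})^2,\qquad \mathrm{err}=\sum_y\Big(1-\sum_sb_{ys}\Big).$$

**Lemma A.3.** $\mathrm{err}+2\sum_{y,s}h_{ys}\le8C\Delta$.

*Proof.* Outside $U_{ys}$ we have $f_s^y\le1/2$, so $\mathrm{err}\le C\cdot\mathrm{CE}/\log2$. Put $a_{ys}=\mathbb P(S=s\mid Y=y)\ge b_{ys}$. Relative entropy dominates squared Hellinger distance, which gives
$$\sum_{y,s}(\sqrt{a_{ys}}-\sqrt{\pi_s})^2\le C\,I(Y;S).$$
Also $h_{ys}\le2(\sqrt{a_{ys}}-\sqrt{\pi_s})^2+2(a_{ys}-b_{ys})$. Thus the left side of the lemma is at most $4C\,I(Y;S)+5\,\mathrm{err}\le8C\Delta$. ∎

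Say that head $s$ *serves* a pair $(y,A)$ if $U_{ys}$ meets $A$ and
$$\frac{\mu_y(A)}{4K}\ \le\ \pi_s\ \le\ 2\min_{y'}\mu_{y'}(U_{y's}).\tag{2}$$

**Lemma A.4.** *Suppose $\Delta_K(p)=0$. Given finitely many pairs $(y,A)$ with $\mu_y(A)>0$, there are heads and a partition under which every pair is served.*

*Proof.* Let $\tau$ be the minimum of $\mu_y(A)/(8K)$ over the pairs. By Lem. A.3, we can arrange $\mathrm{err}\le\tau$ and $|b_{ys}-\pi_s|\le\tau$ for all $y,s$. For each pair, some $s$ has
$$\lambda_{ys}(A)\ge\frac{\mu_y(A)-\tau}{K}\ge\frac{\mu_y(A)}{2K}.$$
Then $\pi_s\ge\mu_y(A)/(4K)\ge2\tau$. For every $y'$, it follows that $\mu_{y'}(U_{y's})\ge b_{y's}\ge\pi_s-\tau\ge\pi_s/2$. ∎

### A.3 Traps

A finite set $P\subset\mathbb R^d$ is an *$m$-trap* if every subset of more than $m$ points has a point of $P$ in the interior of its convex hull.

**Lemma A.5.** *For $d\ge2$ and every integer $r\ge1$, there is an $m$-trap of $r^2$ points in $\mathbb R^d$ with $m=\min\{2^{7d},(d+1)^2r\}$.*

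*Proof.* Horton (1983), for $d=2$, and Bukh et al. (2022, Theorem 1 and Definition 10), for $d\ge3$, give arbitrarily large $2^{7d}$-traps. Keeping the first $r^2$ points in the order of a generic linear functional preserves this property.

For the other bound, put $D=d+1$ and let $u_1,\dots,u_D$ be the vertices of a regular polygon on the unit circle. The wedge
$$W_j=\{v\in\mathbb R^2:\langle u_j-u_i,v\rangle>0\text{ for all }i\ne j\}$$
consists of the directions within angle less than $\pi/D$ of $u_j$.

Let $A$ be a subset of the grid $[r]^2$. Call $a\in A$ *$j$-exposed* if $a+W_j$ contains no point of $A$. The difference of two $j$-exposed points has length at least one and lies outside $\pm W_j$. Their projections onto $u_j^\perp$ therefore differ by at least $\sin(\pi/D)\ge2/D$. All projections lie in an interval of length $\sqrt2(r-1)$, so at most $Dr$ points are $j$-exposed. If $|A|>D^2r$, some $a\in A$ is not exposed for any $j$. Choose $x_j\in A\cap(a+W_j)$ for each $j$.

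Now set $e(x)=(\exp(t\langle u_i,x\rangle))_{i\le D}$. Up to positive column factors, the matrix $\big(e(x_j)_i/e(a)_i\big)_{ij}$ equals
$$M_{ij}=\exp\big(t\langle u_i-u_j,x_j-a\rangle\big).$$
This matrix tends to the identity as $t\to\infty$. For large $t$, it is invertible and $M^{-1}\mathbf1$ is positive. Hence $e(a)$ is a positive combination of the basis $e(x_1),\dots,e(x_D)$.

Normalize each $e(x)$ to have coordinate sum one. This maps the grid injectively into a $d$-dimensional affine space, with the image of $a$ interior to the simplex spanned by the images of the $x_j$. There are finitely many subsets $A$, so one value of $t$ works for all of them. ∎

## B Theoretical Proofs

### B.1 Proof of Thm. 3.2

**Upper bound.** For $K=1$, use the uniform predictor. For $2\le K\le2C$, put $M=\lfloor K/2\rfloor$ and $q=\lceil C/M\rceil$. Cut $\mathbb R$ into $M$ intervals, each of mass $C/M$ under $\sum_y\mu_y$. Within each interval $J$, divide class $y$ into $\lceil M\mu_y(J)\rceil$ pieces of mass at most $1/M$.

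Each class has at most $2M$ pieces, and each interval has at most $2C$. Group the pieces of each interval into $q$ bundles of size at most $2M$. View the pieces as edges between classes and bundles. By König's theorem, a bipartite multigraph of maximum degree at most $2M$ has a proper edge coloring with $2M$ colors. Let $S$ be the color.

Every color has conditional probability at most $1/M$ given the class. Thus $H(S\mid Y)\ge\log M$, and $I(Y;S)\le\log2$.

Within one color, each class occupies at most one interval, and each interval holds at most $q$ classes. The intervals are separable. Giving each class the logit of its interval adds at most $\log q$ to the loss, and absent classes can receive biases tending to $-\infty$. Therefore
$$\Delta_K\le\log(2q)\le\log(12C/K).$$

For $K\ge2C$, first peel $K-2C$ layers, leaving mass $w\le e^{2-K/C}$ in each class. Apply the construction with $M=C$ to the normalized remainder. The layers contribute no information about $Y$, and membership in the remainder is independent of $Y$. Hence $\Delta_K\le w\log2$.

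**Lower bound.** If the classes coincide, then $\mathrm{CE}\ge H(Y\mid X,S)\ge\log C-\log K$.

For the second claim, put
$$B=\lfloor C/2\rfloor,\qquad L=\lceil32K/B\rceil,\qquad G=\lfloor B/L\rfloor.$$
Since $B\ge C/3$ and $K\le C^2/288$, we have $L\le B$ and $LG\ge B/2$.

Let $Q_i=[i+\frac12,i+\frac34]$ for $0\le i\le B$. For $1\le i\le B$, a *blocker* class is uniform on $[i,i+\frac14]$. For each level $\ell\in[L]$, take $G$ classes that put mass $u_\ell=2^{-\ell}/B$ uniformly on each of $Q_1,\dots,Q_B$, and their remaining mass uniformly on $Q_0$. Any further classes are uniform on $Q_0$.

Fix a level $\ell$, a class $y$ at that level, and a head $s$. Write $v_{ys}=\lambda_{ys}(Q_1\cup\dots\cup Q_B)$. We always have
$$v_{ys}\le b_{ys}\le2\pi_s+2h_{ys}.\tag{3}$$

- If $U_{ys}$ meets two of $Q_0,\dots,Q_B$, it contains the support of a blocker $y'$. Then $b_{y's}=0$, so $\pi_s=h_{y's}$ and $v_{ys}\le2h_{y's}+2h_{ys}$. For fixed $s$, different classes $y$ give different blockers $y'$.
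- Otherwise, either $v_{ys}=0$ or $v_{ys}=b_{ys}\le u_\ell$. If also $\pi_s>4u_\ell$, this gives $v_{ys}\le h_{ys}$. If $\pi_s\le4u_\ell$, we use Eq. (3).

Summing over heads and over the classes at this level, and applying Lem. A.3, yields
$$GBu_\ell\le2G\sum_s\pi_s\mathbf1\{\pi_s\le4u_\ell\}+8C\Delta.$$
Divide by $Gu_\ell$ and sum over $\ell$. For each $s$, the geometric sum $\sum_\ell(\pi_s/u_\ell)\mathbf1\{\pi_s\le4u_\ell\}$ is at most $8$. Also $\sum_\ell u_\ell^{-1}\le2^{L+1}B$. Thus
$$LB\le16K+16C\Delta\,2^LB/G.$$
Since $16K\le LB/2$, $LG\ge C/6$ and $L\le96K/C+1$, we obtain
$$\Delta\ge\frac{LG}{32C}\,2^{-L}\ge\frac1{384}\,2^{-96K/C}.\qquad∎$$

### B.2 Proof of Thm. 3.3

**Lower bound.** Put $K=\binom C2$, $\mu_y=N(y,\sigma_y^2)$ and $\bar F_y(t)=\mu_y([t,\infty))$. For $y<j\le C$, define a window of weights
$$W_{yj}=\left[\frac{\bar F_y(j+\frac14)}{4K},\ 2\bar F_y(j-\tfrac14)\right].$$
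For $y<t<t'$, both $\bar F_y(t)$ and $\bar F_y(t')/\bar F_y(t)$ tend to zero with $\sigma_y$. We can therefore choose $\sigma_1,\sigma_2,\dots$ successively so that the windows are disjoint, lie below $1/K$, and satisfy
$$2\mu_j\big(\mathbb R\setminus[j-\tfrac14,j+\tfrac14]\big)<\min W_{yj}\qquad(y<j).\tag{4}$$

Suppose $\Delta_K=0$. By Lem. A.4, each pair $(y,[j+\frac14,\infty))$ is served by a head $s$. Eqs. (2) and (4) force $U_{js}$ to meet $[j-\frac14,j+\frac14]$. The interval $U_{ys}$ is disjoint from $U_{js}$ and contains a point at least $j+\frac14$. It therefore lies in $(j-\frac14,\infty)$, and Eq. (2) gives $\pi_s\in W_{yj}$.

The windows are disjoint, so these heads are distinct. All $K$ heads then have weight below $1/K$, which contradicts $\sum_s\pi_s=1$.

**Upper bound.** We construct layers in three steps.

*Step 1: Reservoirs.* By Lem. A.2, choose disjoint intervals $J_y$ with $\mu_y(J_y)=1/C$. The part of class $y$ in $J_y$ is its *reservoir*, and the rest is its *remainder*. Split each reservoir into two halves at a median $c_y\in J_y$. Peel $O(C\log C)$ layers from the remainders, until each has mass at most $\eta=1/(6C^2)$.

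Every layer removes equal mass from all classes. Once the remainders are exhausted, what is left of the reservoirs will therefore form one final layer.

*Step 2: Separating scales.* Put $T=\lceil\sqrt{C\log C}\rceil$ and $n=\lceil C/T\rceil$. Cut the line into $n$ intervals, called *blocks*, so that each $J_y$ lies in one block and each block holds at most $T$ of them. The *far part* of class $y$ is its remainder outside the block containing $J_y$. Let $\phi_y$ be its mass.

We form groups $\mathcal G_1,\dots,\mathcal G_n$ in order. In each round, take the $T$ unassigned classes with largest $\phi_y$, or all of them if fewer remain. Let $w$ be the smallest $\phi_y$ in this new group.

If unassigned classes remain and $w>0$, collect mass $w$ from every class. An unassigned class supplies its entire far part and makes up the difference from its reservoir. An assigned class supplies only reservoir mass. Peel $\lceil C\log(3C)\rceil$ layers from this collection and return the unused mass. Every unassigned class now has $\phi_y\le w/(3C)$, while the far parts of assigned classes are unchanged.

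From now on, $\phi_y$ denotes the value at the end of these rounds. We have
$$\phi_y\le\frac{\phi_{y'}}{3C}\quad\text{whenever $y'$ is in an earlier group than $y$.}\tag{5}$$
This step uses $O(nC\log C)$ layers and at most $n\eta\le C\eta$ of each reservoir.

*Step 3: Absorption.* Suppose that class $y$ has remainder mass $w$ in an open interval $J$, and that every other class can offer mass at least $Cw$ lying on one side of $J$. Apply Lem. A.2 separately on the two sides. This gives a layer that removes the whole remainder of $y$ in $J$ and takes mass $w$ from each offer.

Process the classes from the last group to the first. For $y\in\mathcal G_k$, cut the line at:

- the block boundaries;
- the medians of the classes in the block of $y$;
- the medians of the classes in $\mathcal G_k\cup\dots\cup\mathcal G_n$.

Apply the preceding move to each resulting open interval $J$. We check that every $y'\ne y$ can make its offer.

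If $c_{y'}\notin J$, one half of its reservoir lies on one side of $J$. The weights of all moves in this step total at most $C\eta$. Including Step 2, that half retains at least
$$\frac1{2C}-2C\eta=C\eta\ge Cw.$$

If $c_{y'}\in J$, then $y'$ belongs to an earlier group, and $J$ lies in the block of $y'$, which differs from the block of $y$. Hence $w\le\phi_y\le\phi_{y'}/(3C)$. In this case, $y'$ offers mass from its far part, which lies outside $J$. So far, that far part has been used only to absorb far parts of later groups. By Eq. (5), it has lost at most $\phi_{y'}/3$. At least $\phi_{y'}/3\ge Cw$ therefore remains on one side of $J$, as required.

This exhausts all remainders. A class in $\mathcal G_k$ needs at most $n+T+|\mathcal G_k\cup\dots\cup\mathcal G_n|$ moves. The last term sums to at most $\binom C2+CT$ over all classes. The total number of layers is therefore at most
$$\binom C2+C(n+2T)+O(nC\log C)=\frac{C^2}2+O\big(C^{3/2}\sqrt{\log C}\big).\qquad∎$$

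### B.3 Proof of Thm. 3.4

**Upper bound.** Perform Step 1 of Appx. B.2 along the first coordinate. The reservoirs lie in disjoint parallel slabs, and each remainder has mass at most $\eta=1/(6C^2)$.

Cut space into $\lceil C/d\rceil$ wider slabs, each containing at most $d$ whole reservoirs. The ham-sandwich theorem states that one hyperplane can bisect any $d$ finite absolutely continuous measures in $\mathbb R^d$. Use it to cut each wider slab into two pieces that bisect its reservoirs.

For each class $y$ and each piece $J$, remove the remainder of $y$ in $J$ by one layer. Every other class supplies equal mass from its reservoir. If that reservoir lies in the same wider slab as $J$, use the half opposite to $J$. The slab walls and the bisecting hyperplane make this family separable, by repeated use of Lem. A.1.

Each reservoir supplies at most $C\eta<1/(2C)$ in total, so all these layers are feasible. There are at most $2C\lceil C/d\rceil$ of them, and the reservoirs form one final layer.

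**Lower bound.** Put $r=\lfloor(C/2)^{1/4}\rfloor$, $g=r^2$ and $n=C-g^2\ge C/2$. Let $\{p_1,\dots,p_g\}$ be the $m$-trap of Lem. A.5. We show that for every $K<ng/(dm)$, some distribution with densities has $\Delta_K>0$.

*Geometry.* Choose generic points $a_1,\dots,a_n$ so that, for each $i$, any $d$ of the vectors $p_i-a_y$ are linearly independent. For small $\theta,\xi>0$, define
$$o_{ij}=p_i+\xi p_j,\qquad q_{yij}=o_{ij}+\theta(o_{ij}-a_y)\qquad(i,j\in[g],\ y\in[n]).$$
Take balls of radius $\delta$ around these points. We call the ball around $o_{ij}$ a *blocker*, the ball around $a_y$ the *home* of $y$, and the ball around $q_{yij}$ a *site* of $y$ in cluster $i$. We claim that the parameters can be chosen to give three properties.

1. A convex set meeting sites in more than $m$ clusters contains a blocker.
2. A convex set meeting the home of $y$ and more than $m$ of its sites in one cluster contains a blocker.
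3. For any linear head and any cluster $i$, at most $d-1$ classes $y\in[n]$ have a region meeting both their home and one of their sites in cluster $i$.

Containment of a point in the interior of a convex hull is stable under small perturbations. As $\theta,\xi,\delta\to0$, all sites and blockers of cluster $i$ approach $p_i$. The trap property thus gives Property 1 whenever all three parameters are small enough. Fix such a $\theta$.

Suppose that Property 3 fails along a sequence $\xi,\delta\to0$. Pass to a subsequence with the same cluster $i$ and the same $d$ classes, labeled $1,\dots,d$. Subtract the first of their logits from all $d$, and normalize the resulting coefficient vector to have norm one. This is possible because $d\ge2$ and their regions are nonempty. A further subsequence converges to affine functions $z^1=0,z^2,\dots,z^d$, not all equal.

For all $k,l$, the limit satisfies $z^k\ge z^l$ on the segment
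$$\Sigma_k=[a_k,\ p_i+\theta(p_i-a_k)].$$
Every such segment has $p_i$ in its relative interior, so all $d$ functions agree at $p_i$. The affine function $z^k-z^l$ is then nonnegative on $\Sigma_k$ and zero at an interior point, so it vanishes on $\Sigma_k$. Thus all $d$ functions agree on every $\Sigma_k$. These segments affinely span $\mathbb R^d$, a contradiction. Property 3 therefore holds for all sufficiently small $\xi,\delta$. Fix such a $\xi$.

Finally, $o_{ij}=(q_{yij}+\theta a_y)/(1+\theta)$. A convex set meeting the home of $y$ and the site around $q_{yij}$ therefore contains a point within $\delta$ of $o_{ij}$. For fixed $i$, the points $o_{ij}$ form a scaled copy of the trap. Property 2 follows for sufficiently small $\delta$.

*Distribution.* Take one class uniform on each of the $g^2$ blockers. For $y\in[n]$, put $\epsilon_y=(10Kg^2)^{-y}$. Class $y$ spreads mass $1-\epsilon_y$ uniformly on its home and mass $\epsilon_y/g^2$ uniformly on each of its sites. All $C$ classes have bounded densities with compact support. The windows
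$$W_y=\big[\epsilon_y/(4Kg^2),\ 2\epsilon_y\big]$$
are pairwise disjoint.

*Counting.* Suppose $\Delta_K=0$. By Lem. A.4, each of the $ng^2$ pairs consisting of a class $y\in[n]$ and one of its sites is served. Consider a head $s$ that serves at least one pair. By Eq. (2), each blocker class has a region meeting its own support. Hence no $U_{ys}$ with $y\in[n]$ contains a blocker.

If $s$ serves a site of $y$ and $U_{ys}$ misses the home of $y$, then $\mu_y(U_{ys})\le\epsilon_y$, so Eq. (2) gives $\pi_s\in W_y$. This can happen for only one $y$. By Property 1, it accounts for at most $mg$ served pairs.

In every other served pair, the region meets the home of its class. By Properties 2 and 3, each cluster accounts for at most $(d-1)m$ such pairs.

Each head therefore serves at most $dmg$ pairs. This forces $K\ge ng/(dm)$, contrary to the choice of $K$.

Since $\Delta_K$ is nonincreasing in $K$, we conclude that $K^*_{\rm ac}(C,d)\ge ng/(dm)$. Substituting $n\ge C/2$, $r\ge\frac12(C/2)^{1/4}$ and the two bounds on $m$ gives the two lower bounds of the theorem. ∎

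## C Limitations and Future Explorations

Our results concern global infima of the population objective for fixed features. They do not describe the solutions found by gradient descent, jointly learned features, or the diversity regularizer. The upper bounds allow arbitrarily large weights and let all heads read the same features. The lower bounds remain valid when weights are bounded or channels are divided among heads.

The distributions behind the exact lower bounds have masses on widely separated scales, and their gaps are positive but very small. Thm. 3.2 gives the corresponding limit at a prescribed accuracy. For classes with densities in a fixed dimension $d\ge2$, the exact order of the threshold remains open between $C^{3/2}$ and $C^2$.
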